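\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pv}{\mathcal{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SL}{\mathbb{S}(\V)}
\newcommand{\NS}{\mathsf{NS}(\V)}
\newcommand{\bx}[1]{\square_{#1}}
\newcommand{\di}[1]{\lozenge_{#1}}
\newcommand{\rel}{\preceq^{*}_{\Gamma}}
\newcommand{\sufo}{\mathrm{sufo}}
\newcommand{\conp}{\mathrm{CoNP}}
\newcommand{\search}{\mathtt{Search}_{\V}}
\newcommand{\true}{\mathtt{True}}
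\newcommand{\false}{\mathtt{False}}

\title{Simplifying Proof-Search for Propositional Standpoint Logic\\ via Candidate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propositional standpoint logic is a modal formalism for reasoning with several perspectives that need not agree. Lyon and G\'omez \'Alvarez gave it a nested sequent calculus and a proof-search algorithm that guesses a \emph{coloring} of the input. Their main theorem states that a proof can be assembled if every coloring succeeds, and a counter-model if some coloring fails. We observe that the first claim is false as printed, because different components of a sequent may need different colorings. We then give a short proof of the theorem with one coloring per component, for the same calculus and with the same quadratic bound on the length of a run. Our search reads a \emph{candidate model} off the current sequent and expands a smallest formula that this model fails to falsify. One lemma then yields proofs, termination and the $\conp$ bound, while counter-models are correct by construction. No saturation conditions are needed. The corrected correctness claim for the original order of rule applications follows as well.
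\end{abstract}

\section{Introduction}

\paragraph{Standpoint Logic.}
Knowledge bases written by different parties often cannot be merged consistently. Standpoint logic~\cite{GR21} lets them coexist by indexing assertions with perspectives. A standpoint $s$ denotes a non-empty set of \emph{precisifications}, which play the role of possible worlds. The formula $\bx{s}\phi$ says that all of these satisfy $\phi$, the formula $\di{s}\phi$ says that one of them does, and $s\preceq s'$ says that all of them belong to $s'$ too.

\begin{example}\label{ex:theta}
A painter $s$ may insist that a sample is blue ($p$) or green ($q$) without insisting on either color. Thus $\bx{s}(p\lor q)\to(\bx{s}p\lor\bx{s}q)$ is invalid. In negation normal form, it reads
\[
\theta := \di{s}(\neg p\land\neg q)\lor(\bx{s}p\lor\bx{s}q).
\]
To falsify $\theta$, give $s$ two precisifications, one satisfying only $p$ and the other only $q$.
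\end{example}

G\'omez \'Alvarez and Rudolph~\cite{GR21} showed that satisfiability is NP-complete, and the upper bound also follows from small model arguments~\cite{GRS22,DW24} in the style of Ladner's for $\mathsf{S5}$~\cite{Lad77}. These arguments do not supply a cut-free derivation explaining why a valid formula holds.

\paragraph{Nested Sequents and Proof-Search.}
To obtain such derivations, Lyon and G\'omez \'Alvarez~\cite{LG22} introduced the nested calculus $\NS$. Their algorithm guesses one conjunct of each relevant conjunction of the input, a \emph{coloring}, and then builds a single branch of a derivation. Their main theorem~\cite[Thm.~3]{LG22} asserts that the branches form a proof if all of them close, and that a branch which stays open gives a counter-model. With a quadratic bound on branch length~\cite[Thm.~4]{LG22}, this is to give completeness and a $\conp$ procedure that certifies both answers.

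Their argument has the customary shape. It lists seven saturation conditions, gives an algorithm with a matching test for each, and shows by induction that a saturated sequent is falsifiable. A further lemma fuses the branches. Related systems include the simple prefixed tableaux for $\mathsf{S5}$~\cite{Fit07} and the grafted hypersequents of Kuznets and Lellmann~\cite{KL16}, which support $\conp$ proof-search for $\mathsf{K5}$ and $\mathsf{KD5}$. There is also a later PSPACE tableau procedure for a defeasible extension of standpoint logic~\cite{LMV25}.

Our first contribution is a correction, of which we know no earlier report. Both colorings of the invalid formula $\theta$ succeed in the algorithm of~\cite{LG22}, so the first half of its main theorem cannot be proved as printed (Example~\ref{ex:error}). All the intended conclusions are recovered when each component of a sequent has its own coloring.

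Our second and main contribution is a simpler proof of the corrected theorem. We let the model drive the search: at each stage we evaluate the formulae of the sequent in a \emph{candidate model}, stop if all are false, and otherwise expand a smallest true one. By minimality, this step always adds something new (Lem.~\ref{lem:progress}). That one observation takes the place of the saturation conditions, the matching tests and the induction over a saturated sequent, and it makes the fusion of branches immediate. The price is one polynomial-time model check per step. The argument applies directly to arbitrary nested sequents, and uses no result of~\cite{LG22}.

The ingredients have a history. Reducing a minimal counterexample to a candidate model is the method of Bachmair and Ganzinger for resolution~\cite{BG01}, which Giese~\cite{Gie06} carried over to classical tableaux and sequent calculi. Expanding only what the current candidate violates is familiar from model generation~\cite{MB88}, and one witness per modal subformula is the idea behind~\cite{Lad77}. The cases of Lem.~\ref{lem:progress} are those of the usual truth lemma, read contrapositively. What we add is that, for $\NS$, using this reading as the algorithm also limits the creation of components, so that the optimal bound needs no separate blocking mechanism.

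\paragraph{Organization of Paper.}
Sect.~\ref{sec:logic} recalls the logic. Sect.~\ref{sec:calculus} recalls the calculus, proves soundness and states completeness. Sect.~\ref{sec:search} contains the counterexample, the algorithm, and the proofs of correctness and termination. Sect.~\ref{sec:conclusion} concludes.

\section{Standpoint Logic}\label{sec:logic}

We use the language and semantics of~\cite{LG22}.

\begin{definition}[Syntax]
A \emph{vocabulary} $\V=\langle\Pv,\St\rangle$ consists of a non-empty set $\Pv$ of variables and a set $\St$ of standpoints that includes the \emph{universal standpoint} $*$. With $p\in\Pv$ and $s\in\St$, \emph{formulae} are given by
\[
\phi ::= p \mid \neg p \mid (\phi\lor\phi) \mid (\phi\land\phi) \mid \bx{s}\phi \mid \di{s}\phi .
\]
We write $\sufo(\phi)$ for the set of subformulae of $\phi$, treating literals as atomic, and put $|\phi|:=|\sufo(\phi)|$. A \emph{standpoint implication} has the form $\bigwedge\Gamma\to\phi$, where $\Gamma$ is a finite set of \emph{sharpening statements} $s\preceq s'$.
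\end{definition}

\begin{definition}[Semantics]
A \emph{model} $\M=\langle\Pi,\sigma,\delta\rangle$ consists of a set $\Pi$ of precisifications and maps $\sigma:\St\to 2^{\Pi}\setminus\{\emptyset\}$ and $\delta:\Pv\to2^{\Pi}$ with $\sigma(*)=\Pi$. We put $\M,w\models p$ iff $w\in\delta(p)$, read $\neg,\lor,\land$ classically, and put
\begin{itemize}
\item $\M,w\models\bx{s}\phi$ iff $\M,v\models\phi$ for every $v\in\sigma(s)$;
\item $\M,w\models\di{s}\phi$ iff $\M,v\models\phi$ for some $v\in\sigma(s)$.
\end{itemize}
We call $\M$ a \emph{model of $\Gamma$} if $\sigma(s)\subseteq\sigma(s')$ for all $s\preceq s'\in\Gamma$. The implication $\bigwedge\Gamma\to\phi$ is \emph{valid} if $\phi$ holds everywhere in every model of $\Gamma$. The logic $\SL$ consists of the valid implications.
\end{definition}

Two conventions lose no generality. First, $\St$ is finite, since we may discard the standpoints other than $*$ that do not occur in the input. Second, as in~\cite{LG22}, $*$ does not occur in $\Gamma$: while $\Gamma$ contains some $*\preceq s$ with $s\neq *$, replace $s$ by $*$ everywhere, and finally delete the trivial statements $s\preceq *$. A counter-model for the original input is recovered by interpreting the discarded or replaced standpoints as $\Pi$. We allow $\Gamma$ to contain cycles.

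\section{Nested Sequent Systems}\label{sec:calculus}

A \emph{(nested) sequent} is an expression
\[
\Phi \;=\; \Gamma\vdash\Sigma_0,(s_1)[\Sigma_1]_{\pi_1},\dots,(s_n)[\Sigma_n]_{\pi_n},
\]
where the \emph{components} $\Sigma_i$ are finite multisets of formulae, $s_i\in\St$, and the $\pi_i$ are distinct labels. For $i\geq1$ we call $(s_i)[\Sigma_i]_{\pi_i}$ an \emph{$s_i$-nesting}. The root $\Sigma_0$ is given the label $\pi_0$ and the standpoint $s_0:=*$. An \emph{entry} of $\Phi$ is a pair $(i,\psi)$ with $\psi\in\Sigma_i$. The sequent is \emph{valid} if its interpretation
\[
\iota(\Phi):=\bigwedge\Gamma\to\bigvee\Sigma_0\lor\bigvee_{1\leq i\leq n}\bx{s_i}\bigvee\Sigma_i
\]
is valid, where an empty disjunction is false.

Let $\rel$ be the least reflexive and transitive relation on $\St$ that contains the pairs in $\Gamma$ and has $s\rel *$ for all $s$. Let $\Phi+_i\chi$ be the result of adding $\chi$ to $\Sigma_i$. The calculus $\NS$ is shown in Fig.~\ref{fig:calculus}. The entry named in a side condition is \emph{principal}, and a conclusion of $(id)$ is \emph{initial}. A \emph{proof} is a finite tree of rule applications whose leaves are initial.

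\begin{figure}[t]
\[
\renewcommand{\arraystretch}{2.3}
\begin{array}{c@{\;}l@{\qquad}l}
\dfrac{}{\;\Phi\;} & (id) & \text{if } p,\neg p\in\Sigma_i\\
\dfrac{\Phi+_i\chi+_i\xi}{\Phi} & (\lor) & \text{if } \chi\lor\xi\in\Sigma_i\\
\dfrac{\Phi+_i\chi\qquad\Phi+_i\xi}{\Phi} & (\land) & \text{if } \chi\land\xi\in\Sigma_i\\
\dfrac{\Phi+_j\chi}{\Phi} & (\di{s}) & \text{if } \di{s}\chi\in\Sigma_i \text{ and } s_j\rel s\\
\dfrac{\Phi,(s)[\chi]_{\pi_{n+1}}}{\Phi} & (\bx{s}) & \text{if } \bx{s}\chi\in\Sigma_i\\
\dfrac{\Phi,(s)[\emptyset]_{\pi_{n+1}}}{\Phi} & (n_s) &
\end{array}
\]
\caption{The calculus $\NS$ of~\cite{LG22}. Here $s\in\St$, $0\leq i,j\leq n$, and $\pi_{n+1}$ is fresh.}
\label{fig:calculus}
\end{figure}

Only the notation differs from~\cite{LG22}. As in the explanation of the rules and the sample derivations given there, principal formulae are kept in the premises and nestings may carry $*$. Our $(\di{s})$ collects the three rules $(\di{s}^1)$, $(\di{s}^2)$ and $(\di{*})$, which are the cases $0<j\neq i$, $0<j=i$ and $j=0$. For the last case, note that $*\rel s$ holds only for $s=*$, since $\Gamma$ omits $*$.

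\begin{definition}[Refutation]
A \emph{refutation} of $\Phi$ is a model $\M$ of $\Gamma$ with precisifications $w_i\in\sigma(s_i)$, for $0\leq i\leq n$, such that $\M,w_i\not\models\psi$ for every entry $(i,\psi)$.
\end{definition}

By the clause for $\bx{s}$, a sequent is invalid iff it has a refutation, in which case $\iota(\Phi)$ fails at $w_0$.

\begin{theorem}[Soundness]\label{thm:sound}
Every sequent provable in $\NS$ is valid.
\end{theorem}

\begin{proof}
An initial sequent has no refutation, so it suffices to extend any refutation of the conclusion of another rule to one of its premises. For $(\lor)$, both disjuncts are false at $w_i$. For $(\land)$, take a premise whose added conjunct is false at $w_i$. For $(\bx{s})$, let $w_{n+1}\in\sigma(s)$ falsify $\chi$. For $(n_s)$, let $w_{n+1}$ be any element of $\sigma(s)$. For $(\di{s})$, the relation $\sigma(t)\subseteq\sigma(t')$ on standpoints is a preorder containing the generators of $\rel$. Hence $w_j\in\sigma(s_j)\subseteq\sigma(s)$, and $\chi$ is false at $w_j$.
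\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Every valid sequent is provable in $\NS$.
\end{theorem}

\begin{proof}
We use the algorithm of the next section. On a valid input every run halts (Thm.~\ref{thm:term}) and none returns $\false$ (Thm.~\ref{thm:correct}(2)), so Thm.~\ref{thm:correct}(1) gives a proof.
\end{proof}

\section{Automating Standpoint Logic via Candidate Models}\label{sec:search}

A proper coloring in the sense of~\cite[Def.~7]{LG22} fixes, before the search begins, one \emph{active} conjunct for each occurrence of a conjunction that can be reached. The rule $(\land)$ then adds only that conjunct. However, $(\di{s})$ can copy one occurrence into several components, and all the copies inherit the same choice.

\begin{example}\label{ex:error}
The invalid formula $\theta$ of Example~\ref{ex:theta} has one conjunction, and so two proper colorings. Run $\mathtt{ProofSearch}_{\V}$ of~\cite{LG22} on $\emptyset\vdash\theta$ with $\neg p$ active.\footnote{The recursive calls in \cite[Alg.~2]{LG22} are printed as calls to $\mathtt{Prove}_{\V}$, which only accepts uncolored inputs. We read them as calls to $\mathtt{ProofSearch}_{\V}$ with the coloring unchanged, as the text and proofs there do.} The run cannot saturate before it has unfolded both disjunctions, created an $s$-nesting containing $p$, copied $\neg p\land\neg q$ into that nesting, and added $\neg p$ there. The sequent is then initial, so the run returns $\true$. With $\neg q$ active, the same happens in the nesting containing $q$. All colorings therefore succeed on a sequent that is invalid and, by Thm.~\ref{thm:sound}, unprovable. This contradicts Lem.~2 and Thm.~3(1) of~\cite{LG22}.
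\end{example}

We therefore let the choice depend on the component. Write $\sufo(\Phi)$ for the set of all subformulae of formulae in $\Phi$.

\begin{definition}[Coloring]\label{def:coloring}
A \emph{coloring} of $\Phi$ is a sequence $c=(c_0,c_1,\dots)$ in which each $c_i$ maps every conjunction in $\sufo(\Phi)$ to one of its conjuncts.
\end{definition}

Only linearly many $c_i$ will ever be consulted (Thm.~\ref{thm:term}). Call a sequent \emph{full} if it has an $s$-nesting for every $s\in\St$.

\begin{definition}[Candidate Model]
The \emph{candidate model} $\M_\Psi=\langle\Pi,\sigma,\delta\rangle$ of a full sequent $\Psi=\Gamma\vdash\Sigma_0,(s_1)[\Sigma_1]_{\pi_1},\dots,(s_k)[\Sigma_k]_{\pi_k}$ is given by
\[
\Pi:=\{\pi_0,\dots,\pi_k\},\qquad
\sigma(s):=\{\pi_j\mid s_j\rel s\},\qquad
\delta(p):=\{\pi_j\mid\neg p\in\Sigma_j\}.
\]
An entry $(i,\psi)$ of $\Psi$ is \emph{true} if $\M_\Psi,\pi_i\models\psi$.
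\end{definition}

This is a model of $\Gamma$. Reflexivity gives $\pi_j\in\sigma(s_j)$, so by fullness no $\sigma(s)$ is empty. We have $\sigma(*)=\Pi$ because $s_j\rel *$ for all $j$, and transitivity gives the inclusions required by $\Gamma$.

Our procedure is Alg.~\ref{alg:search}. All ties are broken in a fixed way that does not depend on $c$. The sequents that a run passes through, starting with its input, form its \emph{thread}.

\begin{algorithm}[ht]
\caption{$\search(\Phi,c)$}\label{alg:search}
\KwIn{A nested sequent $\Phi$ and a coloring $c$ of $\Phi$}
\KwOut{$\true$ or $\false$}
Obtain $\Psi$ from $\Phi$ by applying $(n_s)$ bottom-up once for each $s\in\St$\;
\While{$\Psi$ is not initial}{
  \lIf{$\Psi$ has no true entry}{\Return $\false$}
  Select a true entry $(i,\psi)$ with $|\psi|$ minimal\;
  Apply bottom-up the rule with principal entry $(i,\psi)$, where for $\psi=\di{s}\chi$ we use a $j$ with $\pi_j\in\sigma(s)$ and $\M_\Psi,\pi_j\models\chi$\;
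  Replace $\Psi$ by the premise, which for $(\land)$ is taken to be $\Psi+_i c_i(\psi)$\;
}
\Return $\true$\;
\end{algorithm}

The algorithm never tests whether a rule has been applied before. The next lemma shows that each step is well defined and that no such test is needed.

\begin{lemma}[Progress]\label{lem:progress}
Let $\Psi$ be full and not initial, and let $(i,\psi)$ be a true entry with $|\psi|$ minimal. Then the rule application prescribed by Alg.~\ref{alg:search} exists, and
\begin{enumerate}
\item[(a)] each of its premises has an entry that $\Psi$ lacks;
\item[(b)] if $\psi=\bx{s}\chi$, then no $s$-nesting of $\Psi$ contains $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Truth refers to $\M_\Psi$. An entry $(i,\neg p)$ is false by the definition of $\delta$. So is an entry $(i,p)$, because $\Psi$ is not initial and hence $\neg p\notin\Sigma_i$. Thus $\psi$ is not a literal. By minimality,
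\begin{equation}
\text{a proper subformula of $\psi$ that is true at $\pi_j$ does not belong to $\Sigma_j$.}\tag{$\dagger$}
\end{equation}
\begin{description}
\item[$\psi=\chi\lor\xi$:] One disjunct is true at $\pi_i$, so by $(\dagger)$ it is not in $\Sigma_i$.
\item[$\psi=\chi\land\xi$:] Both conjuncts are true at $\pi_i$, so by $(\dagger)$ neither is in $\Sigma_i$.
\item[$\psi=\di{s}\chi$:] The formula $\chi$ is true at some $\pi_j\in\sigma(s)$. Any such $j$ meets the side condition $s_j\rel s$, and $\chi\notin\Sigma_j$ by $(\dagger)$.
\item[$\psi=\bx{s}\chi$:] The formula $\chi$ is true at the label of every $s$-nesting, so $(\dagger)$ gives (b). The new nesting gives (a).\qedhere
\end{description}
\end{proof}

\begin{theorem}[Correctness]\label{thm:correct}
Let $\Phi$ be a nested sequent, with colorings as in Def.~\ref{def:coloring}.
\begin{enumerate}
\item If $\search(\Phi,c)=\true$ for every coloring $c$, then the threads of these runs are the branches of a proof of $\Phi$ in $\NS$, and $\Phi$ is valid.
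\item If $\search(\Phi,c)=\false$ for some coloring $c$, then the candidate model of the last sequent of that run is a counter-model for $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Execute the algorithm without a coloring, continuing with both premises of each $(\land)$. This builds a tree $T$ of rule applications with root $\Phi$, and every thread is a branch of $T$. Conversely, take any branch. It selects an entry $(i,\chi\land\xi)$ at most once: afterwards $\Sigma_i$ contains a conjunct, so a second selection would violate Lem.~\ref{lem:progress}(a). The choices along the branch can therefore be recorded in a coloring, whose thread is that branch. By hypothesis, every branch thus ends in an initial sequent. So $T$ is finite by K\H{o}nig's lemma, and it is a proof. Validity follows from Thm.~\ref{thm:sound}.

(2) The last sequent $\Psi$ has no true entry, so $\M_\Psi$ with $w_i:=\pi_i$ is a refutation of $\Psi$. The run has only added formulae and nestings, so this restricts to a refutation of $\Phi$.
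\end{proof}

\begin{example}
Let $\St=\{*,s\}$ and run $\search$ on $\emptyset\vdash\theta$. Write $\kappa$ for $\neg p\land\neg q$. The first line adds $(*)[\emptyset]_{\pi_1}$ and $(s)[\emptyset]_{\pi_2}$. All variables are false in the candidate model, so $\di{s}\kappa$ is true, and $(\lor)$ and $(\di{s})$ put $\kappa$ into $\Sigma_2$. Suppose that $c_2(\kappa)=\neg p$. After $(\land)$, the variable $p$ holds at $\pi_2$, which makes $\bx{s}p$ true. Hence $(\lor)$ and $(\bx{s})$ create $(s)[p]_{\pi_3}$. Now $\kappa$ is true at $\pi_3$, and $(\di{s})$ and $(\land)$ lead to
\[
\emptyset\vdash\Sigma_0,\;(*)[\emptyset]_{\pi_1},\;(s)[\kappa,\neg p]_{\pi_2},\;(s)[p,\kappa,c_3(\kappa)]_{\pi_3}.
\]
If $c_3(\kappa)=\neg p$, this sequent is initial. If $c_3(\kappa)=\neg q$, it has no true entry, and we obtain the counter-model with $\sigma(s)=\{\pi_2,\pi_3\}$, $\delta(p)=\{\pi_2\}$ and $\delta(q)=\{\pi_3\}$.
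\end{example}

We define the \emph{size} of a sequent $\Phi$ with $n$ nestings as $|\Phi|:=n+|\St|+|\sufo(\Phi)|$. For $\Phi=\Gamma\vdash\phi$ this is the measure $|\St|+|\phi|$ of~\cite{LG22}.

\begin{theorem}[Termination]\label{thm:term}
For every coloring $c$, the run $\search(\Phi,c)$ halts after $\mathcal{O}(|\Phi|^2)$ rule applications, and each of its sequents has at most $|\Phi|+1$ components.
\end{theorem}

\begin{proof}
Let $m:=|\sufo(\Phi)|$. Every formula in the run belongs to $\sufo(\Phi)$, and entries are never removed. Expanding $\bx{s}\chi$ leaves an $s$-nesting containing $\chi$, so by Lem.~\ref{lem:progress}(b) this formula is never selected again, in any component. Hence there are at most $1+n+|\St|+m=|\Phi|+1$ components, and at most $m(|\Phi|+1)$ entries. By Lem.~\ref{lem:progress}(a), each application inside the loop adds an entry. The run therefore makes at most $|\St|+m(|\Phi|+1)$ applications.
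\end{proof}

\begin{corollary}
For every vocabulary $\V$:
\begin{enumerate}
\item $\SL$ is decidable and has the finite model property;
\item guessing $c_0,\dots,c_{|\Phi|}$ and running $\search(\Phi,c)$ decides validity in $\conp$;
\item if $\Pv$ is infinite, then validity is $\conp$-complete, so this procedure is worst-case complexity-optimal.
\end{enumerate}
\end{corollary}

\begin{proof}
By Thms.~\ref{thm:correct} and~\ref{thm:term}, a sequent $\Phi$ is invalid iff some run returns $\false$, and such a run yields a counter-model with at most $|\Phi|+1$ precisifications. Only $c_0,\dots,c_{|\Phi|}$ are consulted, so the guess has $\mathcal{O}(|\Phi|^2)$ bits. The relation $\rel$ is computed once by transitive closure. Each of the $\mathcal{O}(|\Phi|^2)$ steps evaluates the members of $\sufo(\Phi)$, smallest first, at no more than $|\Phi|+1$ precisifications, which takes polynomial time. This proves 1 and 2. For 3, if $\phi$ has no modalities, then $\emptyset\vdash\phi$ is valid iff $\phi$ is a classical tautology. That problem is $\conp$-hard already for disjunctive normal forms~\cite{Coo71}.
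\end{proof}

\begin{remark}[The original search order]
The same arguments cover the order in which~\cite{LG22} applies the rules. That algorithm returns $\false$ only at a sequent that is saturated~\cite[Def.~8]{LG22}. With its colors erased, such a sequent is full and not initial, and it admits no application of $(\lor)$, $(\land)$, $(\di{s})$ or $(\bx{s})$ with properties (a) and (b). By Lem.~\ref{lem:progress} it has no true entry, so its candidate model refutes the input. This proves~\cite[Thm.~3(2)]{LG22}, for either notion of coloring.

Claim (1) also holds for that order once $(\land)$ follows a coloring in the sense of Def.~\ref{def:coloring}. Given a refutation of the input, extend it along the run as in the proof of Thm.~\ref{thm:sound}. As soon as $w_i$ is fixed, let $c_i$ pick a conjunct false at $w_i$ from every conjunction false at $w_i$. The resulting run never meets an initial sequent. So if all runs return $\true$, the input is valid, and the proof of Thm.~\ref{thm:complete} constructs a proof of it.
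\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

With one coloring per component, the calculus of Lyon and G\'omez \'Alvarez delivers what they intended: threads of quadratic length, a proof for each valid sequent, a small counter-model for each invalid one, and a $\conp$ decision procedure. Apart from soundness, the only case analysis needed is the one showing that a smallest true entry can always be expanded to something new.

The bound on components depends on the fact that the truth of $\bx{s}\chi$ is independent of the point of evaluation, so that one witness serves the whole sequent. This remains so for unions, intersections and differences of standpoints~\cite{GRS22}, which makes calculi for such expressions a natural next case. It would also be useful to know whether updating the candidate model incrementally gives a competitive prover.

\end{document}
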